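# Anchored-RLHF: Gap-Free and Near-Optimal Sample Complexity for MaxMin Alignment with Shared Representations

Claude

*Autonomous unpublished manuscript*

**Abstract:** MaxMin alignment seeks a KL-regularized policy that maximizes the reward of the worst-off among $U$ annotator groups. For $d$-dimensional rewards built from $K$ shared traits, Mukherjee, Bullo and Gündüz state a sample complexity of order $d/\varepsilon^2+1/\Delta_{\min}^4$, where $\Delta_{\min}$ is an entropy gap. We show that a valid bound must also depend on how the data are divided among the groups. We then remove the entropy gap, and we remove the dimension from the leading term. Up to coverage and moment factors, our algorithm needs $O(\log(U/\delta)/\varepsilon^2)+\widetilde O(K/(\beta\varepsilon))$ comparisons from each group, where $\beta$ is the KL penalty. The dimension $d$ enters only at order $1/\varepsilon$, through a sample size to which related groups also contribute. We require no task diversity, and coverage of the optimal policy only. In a broad regime, a lower bound matches the leading term up to a constant and the remaining terms up to one logarithm.

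## 1 Motivation & Overview

Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then optimizes a policy against it. When annotator groups disagree, MaxMin-RLHF (Chakraborty et al., 2024) fits one reward per group and optimizes for the group that fares worst. SharedRep-RLHF (Mukherjee et al., 2025) lets these rewards share a low-dimensional representation, so that small groups can benefit from the data of large ones. We ask how many comparisons this objective requires, and from whom.

**One group versus many.** For one group, pessimism gives an $O(d/\varepsilon^2)$ sample complexity (Zhu et al., 2023; Xiong et al., 2024). KL regularization improves the dependence on $\varepsilon$ to $1/\varepsilon$ under single-policy coverage (Zhao et al., 2026), and sharp tabular rates are known (Ji et al., 2026).

For several groups with a shared representation, Zhong et al. (2024) and Park et al. (2024) obtain $1/\varepsilon^2$ bounds whose leading terms grow with $d$ and $K$. They assume equal group sizes and diverse group parameters. Xiong and Singh (2025) and Latham and Moharrami (2026) study related regularized problems with several objectives or constraints.

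**Drawbacks of the existing guarantee.** The main theorem of Mukherjee et al. (2025, Theorem 4.2) states that
$$N=\max\Big\{N_{\rm MaxMin},\ O\big(C_\star^2\,(d+\log(1/\delta))/\varepsilon^2\big)\Big\}\tag{1}$$
comparisons suffice. Here $C_\star$ measures coverage, and $N_{\rm MaxMin}$ is the cost of identifying the worst group. This cost grows at least as $\Delta_{\min}^{-4}$ and is infinite when $\Delta_{\min}=0$. Yet a single worst group need not exist, because the optimal policy often equalizes several groups. Moreover, (1) ignores the size of the minority, and Proposition 3.1 shows that no algorithm achieves it in that generality.

**Contributions.** We correct and strengthen (1).

*Algorithm:* We propose Anchored-RLHF. It locates the mean feature vector of the optimal policy, and then estimates each group's reward at that one vector. It never identifies a worst group.

*Upper bounds:* For fixed group proportions, Theorem 4.2 replaces (1) by
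$$N=O\big(C_\star^2\log(U/\delta)/\varepsilon^2\big)+\widetilde O(1/\varepsilon),$$
with no gap in either term. The theorem covers arbitrary proportions and quantifies the gain from sharing. Theorem 4.4 gives the same leading term for fixed designs. Theorem 4.5 removes the $1/\varepsilon^2$ term when the worst group is unique.

*Lower bound:* Theorem 4.3 shows that the dependence on group size, $d$, $K$, $\beta$ and coverage is essentially optimal.

## 2 Preliminaries

**MaxMin objective.** The prompt and response spaces are finite. The prompt law $\rho$, the reference policy $\pi_{\rm ref}$ (both of full support) and the features $\phi(x,y)\in\mathbb R^d$ are known. Group $u\in[U]$ labels $N_u\ge n\ge5$ comparisons, and $N=\sum_uN_u$. For a comparison $(x,y,y')$, put $q=\phi(x,y)-\phi(x,y')$. Given the comparisons, the labels $z\in\{0,1\}$ are independent, with $\mathbb P(z=1)=\sigma(q^\top\theta_u)$ for the sigmoid $\sigma$.

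Let $\mu(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\phi(x,y)$, and let ${\rm KL}(\pi\|\pi')$ be averaged over $\rho$. Define
$$V_u(\pi)=\langle\mu(\pi),\theta_u\rangle-\beta\,{\rm KL}(\pi\|\pi_{\rm ref}),\qquad J(\pi)=\min_uV_u(\pi).$$
Let $\pi^\star$ maximize $J$. Write $\mu^\star=\mu(\pi^\star)$ and ${\rm SubOpt}(\pi)=J(\pi^\star)-J(\pi)$. The *Gibbs policy* of $\theta$ is proportional to $\pi_{\rm ref}\exp(\langle\phi,\theta\rangle/\beta)$.

**Assumption 2.1 (Linear reward).** We have $\|\phi\|_2\le L_{\max}$ and $\theta_u=Bw_u$. The $K$ columns of $B$ lie in the Euclidean ball $\mathbb B$ of radius $B_{\max}$, and each $w_u$ is a probability vector.

This is the model of Mukherjee et al. (2025). Put $R=L_{\max}B_{\max}$ and $\gamma=\sigma'(2R+1)$. Constants, including those hidden in $\lesssim$, depend only on an upper bound for $R$.

**Assumption 2.2 (Sampling).** The triples $(x,y,y')$ are i.i.d. from a known law, and $\Sigma=\mathbb E\,qq^\top$ is invertible.

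The main example is *reference sampling*, where $x\sim\rho$ and $y,y'\sim\pi_{\rm ref}(\cdot|x)$ independently. Theorem 4.4 does not use this assumption.

**Coverage.** Write $\|h\|_\Sigma^2=h^\top\Sigma h$ and $\|m\|_*=\|m\|_{\Sigma^{-1}}$. With $\bar\phi(x,y)=\phi(x,y)-\mathbb E_{y'\sim\pi_{\rm ref}(\cdot|x)}\phi(x,y')$, define
$$C_\star=\|\mu^\star\|_*,\qquad D(\pi)=\sup_{\|h\|_\Sigma\le1}\mathbb E_\pi\langle\bar\phi,h\rangle^2,\qquad D_\star=D(\pi^\star),\qquad\kappa=\sup_{\|h\|_\Sigma\le1}\mathbb E|q^\top h|^3.$$
All four are finite. The coefficient in (1) is $C_\star$ computed with the regularized empirical covariance. Under reference sampling, $\Sigma=2\mathbb E_{\pi_{\rm ref}}\bar\phi\bar\phi^\top$, so $D_\star\le\frac12\|\pi^\star/\pi_{\rm ref}\|_\infty$.

**Effective sample size.** Define $M_u$ by
$$\frac1{M_u}=\min\Big\{\sum_v\frac{a_v^2}{N_v}\ :\ \sum_va_v\theta_v=\theta_u\Big\}.$$
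Such weighted sums appear in active multi-task learning (Chen et al., 2022; Chen and Wang, 2024). We always have $M_u\ge N_u$, and $M_u=N$ if all groups have the same nonzero parameter. The algorithm takes a lower bound $M\le\min_uM_u$ as input, and $M=n$ is always valid. For $\delta\in(0,1)$, set $\ell_0=\log(4U/\delta)$ and $\ell=\log(12dN/\delta)$.

## 3 Estimator & Performance Comparison

We first show that the pooled sample size cannot govern the problem. We then give an estimator whose error is governed by $n$ and $M$. Proofs are in the appendix.

**Proposition 3.1 (Pooling is insufficient).** *There are two instances with $U=K=2$, $d=\beta=1$ and the same $\Delta_{\min}>0$ for which the following holds. If $N_1=1$, then for every $N$, every algorithm has ${\rm SubOpt}>0.1$ with probability greater than $1/4$ on one of them. The right side of (1) stays bounded as $N\to\infty$.*

The error behind (1) is in the pooled confidence bound (Mukherjee et al., 2025, Lemma 3.3). Its proof moves a group-dependent error vector outside a sum over groups. We use none of that paper's lemmas.

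**Definitions.** Split each group's data into five parts of size at least $N_u/10$. *Least squares* means minimizing the sum of $(z-\sigma(q^\top\theta))^2$. For $\vartheta\in\mathbb B$, define the residual
$$\xi(\vartheta)=\frac{z-\sigma(q^\top\vartheta)}{\sigma'(q^\top\vartheta)}.$$
Adding $\xi(\vartheta)\Sigma^{-1}q$ to $\vartheta$ is a classical one-step correction. See Frauen et al. (2026) for such corrections with preference data.

To *refit on a subspace* $\mathcal S$, take a minimal $(2R/N)$-net of $\{s\in\mathcal S:\|s\|_\Sigma\le2R\}$ and project it onto $\mathbb B$, both in $\|\cdot\|_\Sigma$. Then run least squares over this finite set, separately for each group.

**Estimator.** Step $j$ uses part $j$ of the data.

1. Run least squares jointly over all groups. The columns of $B$ range over a minimal $(B_{\max}/N)$-net of $\mathbb B$, and each $w_u$ ranges over a minimal $(1/N)$-net of the simplex in $\ell_1$. Let $\mathcal S_1$ be the column space of the fitted $B$.
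2. Refit on $\mathcal S_1$ to obtain $\widetilde\theta_u$.
3. Let $Y\in\mathbb R^{d\times U}$ have as its $u$th column the average, over group $u$, of
$$\sqrt{N_u}\,\Sigma^{1/2}\Big(\widetilde\theta_u+\xi(\widetilde\theta_u)\Sigma^{-1}q\,\mathbf 1\{\|q\|_*^2\le dN_u/\ell\}\Big).$$
Let $\Sigma^{1/2}\mathcal S_2$ be the span of its top $\min\{K,d,U\}$ left singular vectors.
4. Refit on $\mathcal S_2$.

Set $\omega=1$ if
$$\min\{n,\ M/(d+U)\}\ge\kappa^2K^2\ell,\tag{2}$$
and $\omega=K$ otherwise. Let $\widehat\theta_u$ be the output of step 4 if (2) holds, and of step 2 otherwise. If $d/n\le K/n+\omega(d+U)/M$, instead obtain $\widehat\theta_u$ by refitting on $\mathbb R^d$ with part 1.

**Lemma 3.2 (Group-wise concentration).** *Under Assumptions 2.1 and 2.2, there is a constant $c_1$ such that, with probability at least $1-\delta/2$,*
$$\max_u\|\widehat\theta_u-\theta_u\|_\Sigma^2\le\eta^2:=c_1\min\Big\{1,\ \frac{d\ell}n,\ \frac{K\ell}n+\frac{\omega(d+U)\ell}M\Big\}.$$

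**Performance comparison.** Suppose all groups have size $n$, and the $K$th squared singular value of $[\theta_1,\dots,\theta_U]$ is of order $UB_{\max}^2/K$. This is the usual diversity condition, and it permits $M\asymp N/K$. Under (2), the squared error is then $\widetilde O(K/n+Kd/N)$. The corresponding term in Park et al. (2024, Theorem 3.1 and Remark 1) is $\widetilde O(K/n+K^2(d+U)/N)$.

Spectral methods are known to give sharp subspace rates in linear regression and in classification with Gaussian designs (Niu et al., 2024; Cai et al., 2026). Step 3 follows that approach. The one-step correction lets us handle a general sampling law.

## 4 Sample Complexity of Anchored-RLHF

**Anchored-RLHF Algorithm.** An *anchor* is a pair $(m,v)\in\mathbb R^d\times\mathbb R^U$ in which $v_u$ estimates $\langle m,\theta_u\rangle$. With $\tau=200\eta^2/\beta$, define
$$\widehat J_{m,v}(\pi)=\min_u\big\{v_u+\langle\mu(\pi)-m,\widehat\theta_u\rangle\big\}-\beta\,{\rm KL}(\pi\|\pi_{\rm ref}),$$
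$$\pi_{m,v}\in\arg\max_\pi\big\{\widehat J_{m,v}(\pi)-\tau D(\pi)\big\}.$$
This is a concave program. The penalty $D$ is a feature-space analogue of $\chi^2$ regularization (Huang et al., 2024). Recentering at a reference point is borrowed from variance reduction (Sidford et al., 2018).

> **Algorithm 1: Anchored-RLHF**
>
> 1. Compute $\widehat\theta_u$ and $\eta$ as in Section 3. Set $\zeta=c_2\big(\sqrt{\ell_0/n}+\kappa\eta^2\big)$ for a large constant $c_2$, and set $\mathcal A=\{(0,0)\}$.
> 2. If $\zeta>\eta$, go to line 5. Otherwise set $T=\lfloor\log_2(\eta/\zeta)\rfloor$ and $m_T=0$.
> 3. For $t=T,\dots,0$:
>    - Take $\lfloor2^{-t}n/20\rfloor$ unused comparisons from part 5 of each group.
>    - Let $v_{t,u}$ be the median of means, with $\lceil8\log(2^{t+2}U/\delta)\rceil$ blocks, of $\langle m_t,\widehat\theta_u+\xi(\widehat\theta_u)\Sigma^{-1}q\rangle$ over the comparisons of group $u$.
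>    - If $t\ge1$, set $m_{t-1}=\mu(\pi_{m_t,v_t})$.
> 4. Add $(m_0,v_0)$ to $\mathcal A$.
> 5. Output $\widehat\pi\in\arg\max_\pi\max_{(m,v)\in\mathcal A}\big\{\widehat J_{m,v}(\pi)-\zeta\|m\|_*-\eta\|\mu(\pi)-m\|_*\big\}$.

With the zero anchor alone, line 5 is the pessimistic rule of SharedRep-RLHF with a corrected radius. The gain comes from the next lemma, which shows that each round moves the anchor toward $\mu^\star$, up to a statistical error.

**Lemma 4.1 (Anchor contraction).** *Let $\Sigma$ be any positive definite matrix. Suppose $\|\widehat\theta_u-\theta_u\|_\Sigma\le\eta$ and $|v_u-\langle m,\theta_u\rangle|\le e$ for all $u$. Put $E=e+\eta\|m-\mu^\star\|_*$. Then*
$${\rm SubOpt}(\pi_{m,v})\le3(E+\tau D_\star),\qquad\eta\|\mu(\pi_{m,v})-\mu^\star\|_*\le\tfrac19(E+\tau D_\star).$$

**Performance Guarantees.** Our main result follows.

**Theorem 4.2 (Sample complexity).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*
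$${\rm SubOpt}(\widehat\pi)\lesssim\min\Big\{C_\star\eta,\ \ C_\star\sqrt{\frac{\ell_0}n}+\Big(\frac{D_\star}\beta+\kappa C_\star\Big)\eta^2\Big\}.\tag{3}$$
*In particular, let $Q=\min\{C_\star^2/\varepsilon^2,\ (D_\star/\beta+\kappa C_\star)/\varepsilon\}$. Then ${\rm SubOpt}(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$n\gtrsim\frac{C_\star^2\log(4U/\delta)}{\varepsilon^2}+K\ell Q\qquad\text{and}\qquad M\gtrsim\omega(d+U)\ell Q.$$
*The single condition $n\gtrsim C_\star^2\ell_0/\varepsilon^2+d\ell Q$ also suffices.*

As $\varepsilon\to0$, only the first term is of order $1/\varepsilon^2$. It contains none of $d$, $K$, $\beta$, $\kappa$, $D_\star$ or $\Delta_{\min}$.

For the lower bound, let $c_0$ be a large universal constant. Let $\mathcal P$ consist of the instances with reference sampling, $U$ groups, $K$ traits and dimension at most $d$ that satisfy Assumptions 2.1 and 2.2 and
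$$R,\kappa\le c_0,\qquad C_\star\le c_0C,\qquad D_\star\le c_0D,\qquad n\le N_u\le K^2M,\qquad M_u\ge M.$$

**Theorem 4.3 (Lower bound).** *Let $6\le K\le\min\{d,U\}$, $1\le C\le\sqrt D$, $\beta\le1/\log(dD)$ and $\delta\le1/10$. Let the integers $n,M$ satisfy $M\ge n\ge K^3D+C^2\log(U/\delta)$ and $M\ge d^2D$. Put $\bar\eta^2=K/n+d/M$. For every algorithm, there is an instance in $\mathcal P$ on which, with probability greater than $\delta$,*
$${\rm SubOpt}\gtrsim C\sqrt{\frac{\log(U/\delta)}n}+\min\Big\{C\bar\eta,\ \frac{D\bar\eta^2}\beta\Big\}.\tag{4}$$

Suppose also that (2) holds and that $U\lesssim d+KM/n$. The latter covers both $U\le d$ and balanced diverse groups. Then $\eta^2\lesssim\ell\bar\eta^2$, and $\kappa C_\star\lesssim D/\beta$ on $\mathcal P$. Hence (4) is the minimax rate, up to a constant in its first term and a factor $\ell$ in its second. The first term does not decrease with $M$, so no amount of majority data removes it.

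**Fixed designs.** Bound (1) is stated for a given set of comparisons. The dimension-free leading term is available in that setting too, using convex optimization alone.

**Theorem 4.4 (Fixed design).** *Under Assumption 2.1, fix the comparisons, and let $\mathcal H_u$ index those of group $u$. Define $C_\star$ and $D$ using any positive definite $\Sigma$, such as the matrix used in (1). Let $n>0$ now be any number with $\sum_{i\in\mathcal H_u}q_iq_i^\top\succeq n\Sigma$ for all $u$, and put $G=\max_i\|q_i\|_*$.*

*Let $\widehat\theta_u$ maximize the likelihood of group $u$ subject to $|q_i^\top\theta|\le2R+1$ for $i\in\mathcal H_u$. Set $\eta^2=c_3(d+\ell_0)/n$ for a large constant $c_3$. With probability at least $1-\delta$,*
$${\rm SubOpt}(\pi_{0,0})\lesssim C_\star\sqrt{\frac{\ell_0}n}+\Big(\frac{D_\star}\beta+GC_\star\Big)\frac{d+\ell_0}n.$$

**A unique worst group.** A gap is not needed for learning, but a gap in values accelerates it.

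**Theorem 4.5 (Fast rate).** *In the setting of Theorem 4.2, suppose $V_u(\pi^\star)\ge V_{u^\star}(\pi^\star)+g$ for all $u\ne u^\star$, where $g>0$. If $\eta\max\{2C_\star,88RD_\star/\beta\}\le g$, then with probability at least $1-\delta$,*
$${\rm SubOpt}(\pi_{0,0})\le400\,D_\star\eta^2/\beta.$$

The condition on $\eta$ costs $\widetilde O(g^{-2})$ samples. For $U=1$ no condition is needed, and $\widetilde O(dD_\star/(\beta\varepsilon))$ samples suffice. For linear rewards, the coverage coefficient of Zhao et al. (2026) is the trace of a whitened second-moment matrix. Ours is the largest eigenvalue of such a matrix, which can be $d$ times smaller.

## 5 Conclusions

MaxMin alignment has three statistical costs. Each group must supply the data to estimate one number, its reward at the optimal policy. It must also supply the data to learn its $K$ weights, to a lower accuracy. The cost of the ambient dimension can be shared with related groups.

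Some limitations remain. The estimator of Section 3 searches over nets, and it uses the sampling law and a lower bound on the effective sample size. As in (1), constants grow exponentially with $R$. We claim optimality only in the regime described after Theorem 4.3.

## Organization of the Appendix

Appendices A and B prove the results of Section 3. Appendices C and D prove the main upper bound, and Appendix E proves the lower bound. Appendices F and G treat fixed designs and the fast rate.

## A Proof of Proposition 3.1

Take one prompt, two responses with features $1$ and $2$, and a uniform reference policy. Let $\theta_2=2$ and $\theta_1=\pm1$. Group 1 is strictly worst under every policy. Thus $\pi^\star$ gives the second response probability $\sigma(\pm1)$, and ${\rm SubOpt}(\pi)={\rm KL}(\pi\|\pi^\star)$.

In both instances, $\Delta_{\min}$ is the difference between the entropies of ${\rm Ber}(\sigma(1))$ and ${\rm Ber}(\sigma(2))$, which is positive. The pooled empirical covariance tends to $1/2$ under reference sampling. Hence the right side of (1) stays bounded.

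Let $\mathcal E$ be the event that the output gives the second response probability at most $1/2$. The loss is at least $\log\cosh(1/2)>0.1$ on $\mathcal E$ if $\theta_1=1$, and on $\mathcal E^c$ if $\theta_1=-1$. The two data laws differ in one label, so $\mathbb P_-\le e\,\mathbb P_+$. Therefore $1\le e\,\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)$, and one of these probabilities is at least $1/(1+e)>1/4$. ∎

## B Proof of Lemma 3.2

The error is always at most $4R$, which gives the first term of the minimum. We allow each step a failure probability of $\delta/8$, conditionally on the earlier steps.

**Least squares.** Consider a finite class $\mathcal F$ of $[0,1]$-valued predictors. Let $f_i^\star$ be the conditional mean of $z_i$, and put $\mathcal R(f)=\sum_i\mathbb E(f_i-f_i^\star)^2$. The excess losses $X_i=(f_i-z_i)^2-(f_i^\star-z_i)^2$ satisfy $|X_i|\le1$, $\sum_i\mathbb EX_i=\mathcal R(f)$ and $\sum_i\mathbb EX_i^2\le4\mathcal R(f)$.

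By Bernstein's inequality, with probability $1-\delta'$ we have $|\sum_iX_i-\mathcal R(f)|\le\mathcal R(f)/2+6\log(2|\mathcal F|/\delta')$ for all $f$. So the least-squares fit satisfies
$$\mathcal R(\widehat f)\le3\min_f\mathcal R(f)+24\log(2|\mathcal F|/\delta').\tag{5}$$
For $\theta,\theta'\in\mathbb B$, the quantity $\mathbb E(\sigma(q^\top\theta)-\sigma(q^\top\theta'))^2$ lies between $\gamma^2\|\theta-\theta'\|_\Sigma^2$ and $\|\theta-\theta'\|_\Sigma^2$.

**Refitting.** Let $\dim\mathcal S\le k$, where $k\ge1$. The net has at most $(3N)^k$ points. The $\Sigma$-orthogonal projection of $\theta_u$ onto $\mathcal S$ has norm at most $2R$. Projection onto $\mathbb B$ is nonexpansive and fixes $\theta_u$. Thus (5) and a union bound give, for all $u$,
$$\|\theta_u^{\rm refit}-\theta_u\|_\Sigma^2\lesssim{\rm dist}_\Sigma^2(\theta_u,\mathcal S)+k\ell/N_u.\tag{6}$$
Taking $\mathcal S=\mathbb R^d$ gives the second term of the minimum.

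Let $A$ have columns $\sqrt{N_u}\Sigma^{1/2}\theta_u$, and let $P_{\mathcal S}$ be the orthogonal projector onto $\Sigma^{1/2}\mathcal S$. By the definition of $M_u$, we have $\Sigma^{1/2}\theta_u=Ab$ for some $b$ with $\|b\|_2^2\le1/M$. Hence
$${\rm dist}_\Sigma^2(\theta_u,\mathcal S)\le\|(I-P_{\mathcal S})A\|_{\rm op}^2/M.\tag{7}$$

**Steps 1 and 2.** The class in step 1 has at most $(3N)^{K(d+U)}$ elements. One of them approximates every $\theta_u$ within $4R/N$ in $\|\cdot\|_\Sigma$. By (5), $\|(I-P_{\mathcal S_1})A\|_F^2\lesssim K(d+U)\ell$. Put $e_u=\|\widetilde\theta_u-\theta_u\|_\Sigma$. Then (6) and (7) give
$$\sum_uN_ue_u^2\lesssim K(d+U)\ell,\qquad\max_ue_u^2\lesssim\frac{K\ell}n+\frac{K(d+U)\ell}M.\tag{8}$$
This proves the lemma when (2) fails. From now on assume (2), so that $\max_ue_u^2\lesssim1/(\kappa^2K)$.

**Bias of the correction.** Let $\vartheta\in\mathbb B$. Then $|\xi(\vartheta)|\le1/\gamma$. Since $|\sigma''|\le1$, a sample of group $u$ satisfies
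$$\big|\mathbb E[\xi(\vartheta)\mid q]-q^\top(\theta_u-\vartheta)\big|\le\big(q^\top(\theta_u-\vartheta)\big)^2/\gamma.$$
Multiply by $|q^\top h|$, where $\|h\|_\Sigma\le1$, take expectations, and apply Hölder's inequality. This gives
$$\big\|\vartheta+\mathbb E[\xi(\vartheta)\Sigma^{-1}q]-\theta_u\big\|_\Sigma\le\kappa\|\vartheta-\theta_u\|_\Sigma^2/\gamma.\tag{9}$$

**Steps 3 and 4.** Since $\mathbb E\|q\|_*^2=d$, truncation occurs with probability at most $\ell/N_u$. By Cauchy–Schwarz, it changes the mean in (9) by at most $\gamma^{-1}\sqrt{\ell/N_u}$ in $\|\cdot\|_\Sigma$. Using (8), we get
$$\|\mathbb EY-A\|_F^2\lesssim U\ell+\kappa^2\max_ue_u^2\sum_uN_ue_u^2\lesssim(d+U)\ell.$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $d\times U$ matrices $Z_i$. If $\|Z_i\|_{\rm op}\le b$, and both $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, then
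$$\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|_{\rm op}\ge t\Big)\le(d+U)\exp\big(-t^2/(2v+2bt/3)\big).$$
Write $Y-\mathbb EY$ as such a sum, with one term per sample. Each term has one nonzero column, and we may take $b=20\gamma^{-1}\sqrt{d/\ell}$. The first variance matrix is at most $10\gamma^{-2}U\,I$. The second is diagonal, with entries at most $10\gamma^{-2}d$. Together with the bias bound, this gives $\|Y-A\|_{\rm op}^2\lesssim(d+U)\ell$.

As ${\rm rank}\,A\le K$, the $(K+1)$th singular value of $Y$ is at most $\|Y-A\|_{\rm op}$. Hence $\|(I-P_{\mathcal S_2})A\|_{\rm op}\le2\|Y-A\|_{\rm op}$. Now apply (7) and (6). ∎

## C Proof of Lemma 4.1

**Curvature.** The function $F(\pi,\alpha)=\sum_u\alpha_uV_u(\pi)$ is continuous, concave in $\pi$, and linear in the probability vector $\alpha$. By the minimax theorem it has a saddle point $(\pi^\star,\alpha^\star)$. Thus $\pi^\star$ is the Gibbs policy of $\sum_u\alpha_u^\star\theta_u$, and $\alpha^\star$ is supported on the groups that are worst under $\pi^\star$. Substituting the Gibbs formula gives
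$$\beta\,{\rm KL}(\pi\|\pi^\star)=J(\pi^\star)-F(\pi,\alpha^\star)\le{\rm SubOpt}(\pi).\tag{10}$$

**Change of measure.** We use a standard Hellinger argument (see, e.g., Foster et al., 2021). Let $p,p^\star$ be the laws of $(x,y)$ under $\pi,\pi^\star$, and let $f=\langle\bar\phi,h\rangle$ with $\|h\|_\Sigma\le1$. The centering in $\bar\phi$ depends only on $x$, so $\langle\mu(\pi)-\mu^\star,h\rangle=\sum(p-p^\star)f$. By Cauchy–Schwarz,
$$\Big(\sum(p-p^\star)f\Big)^2\le\sum(\sqrt p-\sqrt{p^\star})^2\cdot\sum(\sqrt p+\sqrt{p^\star})^2f^2\le2\,{\rm KL}(\pi\|\pi^\star)\,(D(\pi)+D_\star).$$
Take the supremum over $h$, and use $\tau=200\eta^2/\beta$ and the AM–GM inequality. For every $\pi$, we obtain
$$20\,\eta\|\mu(\pi)-\mu^\star\|_*\le\beta\,{\rm KL}(\pi\|\pi^\star)+\tau(D(\pi)+D_\star).\tag{11}$$

**Contraction.** The hypotheses imply, for every $\pi$,
$$|\widehat J_{m,v}(\pi)-J(\pi)|\le e+\eta\|\mu(\pi)-m\|_*\le E+\eta\|\mu(\pi)-\mu^\star\|_*.\tag{12}$$
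For $\pi=\pi_{m,v}$, put $a=\|\mu(\pi)-\mu^\star\|_*$ and $\Phi={\rm SubOpt}(\pi)+\tau(D(\pi)+D_\star)$. Comparing the penalized objective at $\pi$ and at $\pi^\star$ gives $\Phi\le2(E+\tau D_\star)+\eta a$. By (10) and (11), $\eta a\le\Phi/20$. Hence $\Phi\le\frac{40}{19}(E+\tau D_\star)$ and $\eta a\le\frac2{19}(E+\tau D_\star)$. ∎

## D Proof of Theorem 4.2

Condition on the first four parts of the data, and suppose the event of Lemma 3.2 holds. Assume first that $\zeta\le\eta$.

**Accuracy of the anchors.** The loop uses at most $n/10$ samples per group, so part 5 is large enough. Put $\delta_t=2^{-t}\delta/(4U)$, and note that $\log(1/\delta_t)\le2^t\ell_0$.

We use the following fact (Lugosi and Mendelson, 2019, Theorem 2). Given $s\ge\lceil8\log(1/\delta_t)\rceil$ i.i.d. variables of variance at most $\varsigma^2$, the median of that many block means is within $O(\varsigma\sqrt{\log(1/\delta_t)/s})$ of the mean, with probability at least $1-\delta_t$.

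For $t\le T$ we have $2^t\zeta\le\eta\le\sqrt{c_1}$, so $2^{-t}n\ge(c_2^2/c_1)2^t\ell_0$. For large $c_2$, round $t$ therefore has at least $2^{-t}n/40$ samples and meets the size requirement.

The anchor $m_t$ is independent of the samples of round $t$. Given $m_t$, the averaged variables have variance at most $\|m_t\|_*^2/\gamma^2$. By (9), their bias is at most $\|m_t\|_*\kappa\eta^2/\gamma$. Since $U\sum_t\delta_t\le\delta/2$, with probability at least $1-\delta/2$,
$$|v_{t,u}-\langle m_t,\theta_u\rangle|\le2^t\zeta\|m_t\|_*\qquad\text{for all }t,u.\tag{13}$$

**Convergence of the anchors.** Put $a_t=\|m_t-\mu^\star\|_*$. We claim that
$$\eta a_t\le2^{t+1}\zeta C_\star+\tau D_\star.$$
This holds at $t=T$, because $a_T=C_\star$ and $\eta<2^{T+1}\zeta$. Suppose it holds at $t\ge1$. By (13) and $2^t\zeta\le\eta$, Lemma 4.1 applies with $E\le2^t\zeta C_\star+2\eta a_t$. Thus
$$\eta a_{t-1}\le\tfrac19\big(5\cdot2^t\zeta C_\star+3\tau D_\star\big)\le2^t\zeta C_\star+\tau D_\star,$$
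which proves the claim.

**The output.** By the first inequality in (12), each anchor's objective in line 5 is at most $J(\pi)$ for every $\pi$. At $\pi^\star$, it is at least $J(\pi^\star)-2\zeta\|m\|_*-2\eta\|\mu^\star-m\|_*$. The zero anchor therefore gives ${\rm SubOpt}(\widehat\pi)\le2\eta C_\star$. The other anchor gives
$${\rm SubOpt}(\widehat\pi)\le2\zeta C_\star+4\eta a_0\le10\zeta C_\star+4\tau D_\star.$$
If $\zeta>\eta$, the bound $2\eta C_\star$ still holds, and it implies the second bound. Substituting $\zeta$ and $\tau$ proves (3). The sample-size conditions make $C_\star\sqrt{\ell_0/n}$ a small multiple of $\varepsilon$ and $\eta^2$ a small multiple of $1/Q$. This gives the remaining claims. ∎

## E Proof of Theorem 4.3

The right side of (4) is at most a constant times the largest of three quantities: its first term, and its second term with $\bar\eta^2$ replaced by $K/n$ or by $d/M$. We prove each separately.

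**A common template.** Features have coordinates $0,\dots,k$, with $k<d$. Put $p=(dD)^{-2}$. Every prompt $x$ has two kinds of responses.

- *Probes* have features ranging over $\{\pm1\}^{k+1}$. They share reference mass $1-p$ equally.
- Two *targets*, labeled $+$ and $-$, have features $(2,\psi_\pm(x))$ with $\|\psi_\pm(x)\|_2^2\le dD$. Each has reference mass $p/2$.

The probes give $\Sigma\succeq2(1-p)I\succeq I$. Khintchine's inequality and $p(4+dD)^{3/2}\le2$ give $\mathbb E|q^\top h|^3\lesssim\|h\|_2^3$. At each prompt, the reference mean of $\phi$ has norm at most $1$. Hence
$$\kappa\lesssim1,\qquad C_\star\le\|\mu^\star\|_2,\qquad D_\star\le2+2\|\mathbb E_{\pi^\star}\phi\phi^\top\|_{\rm op}.\tag{14}$$

Every parameter below has zeroth coordinate in $[7,14]$, and its other coordinates contribute at most $2$ in absolute value to any reward. Target rewards then exceed probe rewards by at least $3$. So the Gibbs policy of such a parameter gives the probes mass at most $e^{-3/\beta}/p\le1/d\le1/6$.

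All logits are bounded, and $\mathbb Eq_j^2\lesssim1$. Suppose we change one parameter coordinate by $a$ in a group with $s$ samples. The two data laws then satisfy, in either order,
$$1+\chi^2\le e^{c'sa^2}\tag{15}$$
for a universal constant $c'$.

**Ties.** Take one prompt, $k=2$ and $\psi_\pm=(\pm1,C)$. Let $a^2=c\log(U/\delta)/n$ for a small constant $c$, so that $aC\le1/2$.

Three groups have $K^2M$ samples each and parameters $(14,0,0)$, $(14,1,0)$ and $(14,0,a)$. Split the other groups into sets $A_+$ and $A_-$, each of size at least $U/6$. These groups have $n$ samples each. Under $\mathbb P_0$, the groups in $A_\pm$ have parameter $(7,\pm1,0)$. For $u\in A_+\cup A_-$, the instance $\mathbb P_u$ changes the last coordinate of $\theta_u$ to $-a$.

These instances belong to $\mathcal P$:

- There are at most six distinct parameters, which serve as the columns of $B$.
- Divide the last feature coordinate by $C$ and multiply the last parameter coordinate by $C$. This gives $R\lesssim1$ and leaves $C_\star,D_\star,\kappa,M_u$ unchanged.
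- Every parameter is a combination of the first three whose squared coefficients sum to at most $9$. So $M_u\ge M$.
- We have $\|\phi\|_2^2\le5+C^2$, so (14) gives $C_\star\lesssim C$ and $D_\star\lesssim D$.

Fix $u\in A_+$ and work under $\mathbb P_u$. Put $F(\pi)=7\mu_0(\pi)-a\mu_2(\pi)-\beta\,{\rm KL}(\pi\|\pi_{\rm ref})$, and let $\pi_0$ be its Gibbs maximizer. Then $\mu_1(\pi_0)=0$, $\mu_0(\pi_0)>0$ and $\mu_2(\pi_0)\in[C/2,C]$. Put $h=a\mu_2(\pi_0)/2\in[aC/4,1/4]$.

Obtain $\pi'$ from $\pi_0$ by moving mass $h/2$ from target $-$ to target $+$. This makes $\mu_1(\pi')=h$ and preserves $\mu_0$ and $\mu_2$. Every group has value at least $F(\pi')+h$ under $\pi'$. Since $\beta\le1$ and ${\rm KL}\le\chi^2$, we also have $F(\pi_0)-F(\pi')=\beta\,{\rm KL}(\pi'\|\pi_0)\le2h^2$. Thus $J(\pi^\star)\ge F(\pi_0)+h/2$.

If $\mu_1(\pi)\le0$, then $J(\pi)\le V_u(\pi)=F(\pi)+\mu_1(\pi)\le F(\pi_0)$. Such a policy loses at least $aC/8$. Symmetrically, for $u\in A_-$, any policy with $\mu_1(\pi)\ge0$ loses at least $aC/8$.

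By this symmetry, we may assume that the event $\mathcal E=\{\mu_1(\widehat\pi)\le0\}$ has $\mathbb P_0(\mathcal E)\ge1/2$. For small $c$, one of the following cases holds.

- *Case 1: $e^{c'na^2}\le1/(5\delta)$.* By Cauchy–Schwarz and (15), $\mathbb P_u(\mathcal E)\ge\mathbb P_0(\mathcal E)^2e^{-c'na^2}>\delta$ for every $u\in A_+$.
- *Case 2: $e^{c'na^2}\le1+U/24$.* Let $\bar{\mathbb P}$ be the average of $\mathbb P_u$ over $A_+$. The likelihood ratios $d\mathbb P_u/d\mathbb P_0$ are independent under $\mathbb P_0$, so $\chi^2(\bar{\mathbb P}\|\mathbb P_0)\le(U/24)/|A_+|\le1/4$. The total variation distance is then at most $1/4$, and $\bar{\mathbb P}(\mathcal E)\ge1/4>\delta$.

This proves the first term.

**Dimensions.** We treat two cases together:

- (i) $(k,s)=(d-1,M)$;
- (ii) $(k,s)=(\lfloor(K-1)/3\rfloor,n)$.

Let $a=c/\sqrt s$ for a small constant $c$. Then $ak\sqrt D\le1$, and in case (ii) also $ak^{3/2}\sqrt D\le1$. Prompts are uniform on $[k]$, and $\psi_\pm(j)=\pm r\sqrt k\,e_j$. Write $t=ra\sqrt k/\beta$, and choose the largest $r\in(0,\sqrt D]$ with $r\min\{1,t\}\le C$. Either this is an equality or $r=\sqrt D$. In both cases,
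$$r\min\{1,t\}\ge\min\{C,\ Da\sqrt k/\beta\}.\tag{16}$$

Group 1 has $s$ samples and parameter $(7,a\nu)$, where $\nu\in\{\pm1\}^k$ is unknown. The other groups have $K^2M$ samples each.

In case (i), the other groups have parameter $(14,0)$. Two columns of $B$ suffice, and $M_1\ge N_1=M$.

In case (ii), their parameters are $(14,0),(14,ae_1),\dots,(14,ae_k)$, each used at least once. These vectors and the $2k$ vectors $(7,\pm kae_j)$ form at most $K$ columns whose convex hull contains every parameter. Also, $\theta_1$ is a combination of the other groups' parameters whose squared coefficients sum to at most $k+(k+\frac12)^2\le K^2$. So $M_1\ge M$.

In both cases, divide feature coordinates $1,\dots,k$ by $\sqrt{kD}$ and rescale the parameters inversely. This gives $R\lesssim1$.

The Gibbs policy of $\theta_1$ has $\mu_0\ge3/2$, so group 1 is worst under it. This policy is therefore $\pi^\star$, and ${\rm SubOpt}(\pi)\ge V_1(\pi^\star)-V_1(\pi)$. Its probe mass is at most $1/d$, so
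$$\|\mu^\star\|_2\le3+r\tanh t\le4C,\qquad\|\mathbb E_{\pi^\star}\phi\phi^\top\|_{\rm op}\le9+2r^2.$$
By (14), these instances belong to $\mathcal P$.

Let $\widehat\nu_j$ be the target to which the output gives more mass at prompt $j$, with ties broken arbitrarily. Let $Z$ be the sum of $\pi_{\rm ref}\exp(\langle\phi,\theta_1\rangle/\beta)$ over the probes, and let $Z'=pe^{14/\beta}\ge Z$. The optimal value of group 1 at prompt $j$ is $\beta\log(Z+Z'\cosh t)$.

If $\widehat\nu_j\ne\nu_j$, the $\psi$-part of the target rewards contributes a nonpositive amount. The value at prompt $j$ is then at most $\beta\log(Z+Z')$. By (16), the loss at that prompt is at least
$$\beta\log\frac{1+\cosh t}2\gtrsim\beta t\min\{1,t\}\gtrsim\min\Big\{C\sqrt{\frac ks},\ \frac{Dk}{\beta s}\Big\}.$$
The loss at every other prompt is nonnegative.

We finish with Assouad's argument. For small $c$, (15) shows that flipping one sign of $\nu$ changes the data law by at most $1/2$ in total variation. For uniform $\nu$, the expected fraction of wrong signs is thus at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/7>\delta$, and the same holds for some fixed $\nu$. Cases (i) and (ii) give the two remaining terms. ∎

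## F Proof of Theorem 4.4

Fix $u$, and let all sums range over $\mathcal H_u$. Put $\Lambda=\sum q_iq_i^\top$, $s=\sum(z_i-\sigma(q_i^\top\theta_u))q_i$ and $h=\widehat\theta_u-\theta_u$.

On the constraint set, the negative log-likelihood has Hessian at least $\gamma\Lambda$. Hence $\frac\gamma2\|h\|_\Lambda^2\le\langle s,h\rangle$. Hoeffding's inequality on a $1/2$-net of the unit sphere gives $\|s\|_{\Lambda^{-1}}^2\lesssim d+\ell_0$ with probability at least $1-\delta/(2U)$. For large $c_3$, it follows that $\|h\|_\Lambda^2\le n\eta^2$, and so $\|h\|_\Sigma\le\eta$.

We next bound the error in the single direction $\mu^\star$, in the spirit of Jun et al. (2021). If $G\eta\ge1$, then $|\langle\mu^\star,h\rangle|\le C_\star\eta\le GC_\star\eta^2$. Otherwise $\widehat\theta_u$ is interior to the constraint set, and the score equation gives
$$Hh=s-\sum b_iq_i,\qquad H=\sum\sigma'(q_i^\top\theta_u)q_iq_i^\top\succeq\gamma\Lambda,\qquad|b_i|\le(q_i^\top h)^2.$$
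The numbers $\lambda_i=\langle\mu^\star,H^{-1}q_i\rangle$ are deterministic. They satisfy $\sum\lambda_i^2\le C_\star^2/(\gamma^2n)$ and $|\lambda_i|\le GC_\star/(\gamma n)$. Also $\sum|b_i|\le n\eta^2$. By Hoeffding's inequality, outside a further event of probability $\delta/(2U)$,
$$|\langle\mu^\star,h\rangle|\lesssim C_\star\sqrt{\ell_0/n}+GC_\star\eta^2.$$

Take a union bound over $u$. For $v_u=\langle\mu^\star,\widehat\theta_u\rangle$, we have $\widehat J_{0,0}=\widehat J_{\mu^\star,v}$. Lemma 4.1, applied with the anchor $(\mu^\star,v)$, completes the proof. ∎

## G Proof of Theorem 4.5

Work on the event of Lemma 3.2. Put $\pi=\pi_{0,0}$, $a=\|\mu(\pi)-\mu^\star\|_*$ and $S=V_{u^\star}(\pi^\star)-V_{u^\star}(\pi)$. The vector $\alpha^\star$ is concentrated on $u^\star$, so (10) gives $S=\beta\,{\rm KL}(\pi\|\pi^\star)$.

Since $2\eta C_\star\le g$, group $u^\star$ attains the minimum in $\widehat J_{0,0}(\pi^\star)$. Its estimated value is also an upper bound on $\widehat J_{0,0}(\pi)$. Optimality of $\pi$ therefore gives
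$$S+\tau(D(\pi)+D_\star)\le2\tau D_\star+\eta a.$$
By (11), the left side is at least $20\eta a$. Thus $\eta a\le2\tau D_\star/19$, which gives $a\le22\eta D_\star/\beta$ and $S\le2\tau D_\star$.

Finally, $\|\theta_u-\theta_{u^\star}\|_\Sigma\le4R$, so $V_u(\pi)-V_{u^\star}(\pi)\ge g-4Ra\ge0$ for all $u\ne u^\star$. Hence ${\rm SubOpt}(\pi)=S\le400D_\star\eta^2/\beta$. ∎
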